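\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}

\title[Viscosity-Independent Parameterizing Manifolds]{Viscosity-Independent Finite-Horizon Parameterizing Manifolds, and Applications to Closure and Suboptimal Control of a Burgers-type Equation}
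\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article treats the closure problem for the one-dimensional equation $y_t=\nu y_{xx}+\lambda y-yy_x+f$ when the Fourier cutoff $m$ may lie far below the dissipation wavenumber $1/\nu$. The horizon is fixed, the slope of the initial datum is bounded above, and the forcing is Lipschitz in space. We call a parameterization of the high modes by the low ones {\it realizable} if it respects an upper bound on the slope. Carath\'eodory's moment theorem gives an explicit example that is independent of $\nu$ and has no free parameter.

For every realizable parameterization, every solution of the reduced ODE system, once lifted, approximates the PDE solution to order $m^{-1}$ in $L^1$ and to order $m^{-2}$ against Lipschitz test functions, uniformly for $0<\nu\le 1$. Both orders are optimal. For quadratic tracking of a Lipschitz target with Lipschitz actuators, the cost of a reduced optimal controller is within $O(m^{-2})$ of the global optimum of the PDE problem, or within $O(m^{-1})$ if there is a terminal payoff. This is uniform in $\nu$ and needs no second-order optimality condition.

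The reduced system also recovers the unresolved modes. Its squared $L^2$-error, integrated over the horizon, is $O(m^{-2+\eps}+\nu)$. If the dissipated energy is bounded below, these modes carry energy of order $m^{-1}$ for $1\ll m\ll 1/\nu$, and the $L^2$ parameterization defect tends to zero in each range $1\ll m\le \nu^{-a}$, $a<1$. The time average is essential: at a prescribed time, no continuous $\nu$-independent parameterization improves on the worst-case order of plain truncation.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In this article, we construct reduced models and suboptimal controllers for the Burgers-type equation
\begin{equation}\label{PDE}
y_t=\nu y_{xx}+\lambda y-yy_x+f,\qquad t\in(0,T],
\end{equation}
whose accuracy does not deteriorate as the viscosity $\nu$ tends to zero. The models are systems of ordinary differential equations (ODEs) for the Fourier modes of wavenumber at most $m$. They are closed by expressing the high-mode part $y_\fs$ of the state as a function $h(y_\fc)$ of its low-mode part.

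The classical sources of such functions are inertial manifolds and approximate inertial manifolds (AIMs) \cite{FMT88}; see \cite{IK08} for their use in optimal control. Inertial manifolds are known for equations such as \eqref{PDE} \cite{Vuk11,Kuk26}. These theories rely on viscosity to damp the discarded modes, so the cutoff has to grow as $\nu$ decreases. The regime in which a closure is most needed is the opposite one, the {\it inertial range} $1\ll m\ll1/\nu$. There a finite flux of energy crosses the cutoff, and viscosity is negligible at the cutoff scale. How far the resolved scales determine the unresolved ones in this regime is a basic question of turbulence modeling \cite{LM99,CLM20}.

Chekroun and Liu \cite{CL15} introduced a weaker notion than that of an AIM. A {\it finite-horizon parameterizing manifold} (PM) need only be accurate in the mean square over $[0,T]$, as measured by the {\it parameterization defect}
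\begin{equation}\label{Qdef}
Q=\frac{\int_0^T\|y_\fs-h(y_\fc)\|^2\dd t}{\int_0^T\|y_\fs\|^2\dd t},
\end{equation}
which is required to be less than one. Their existence result concerns small data and small controls. Their error estimate for suboptimal controllers is expressed through defects along unknown trajectories and assumes a second-order optimality condition. Their computations for \eqref{PDE}, at moderate viscosities, leave three questions. Are there PMs of small defect for large data when the cutoff is in the inertial range? Do they give convergent reduced systems and nearly optimal controllers there? Can the mean-square notion achieve something that an AIM cannot?

Convergence at small viscosity has long been studied for conservation laws. The inviscid Galerkin system conserves energy, so it fails once shocks form \cite{BT15}. The spectral viscosity method \cite{Tad89} restores convergence by adding dissipation. Its general error bounds \cite{Sch90,Tad93} are at best of order $m^{-1}$ in the dual Lipschitz norm $\mathrm{Lip}'$ of \cite{NT92}, and of order $m^{-1/2}$ in $L^1$. For monotone schemes and one-sided Lipschitz data, first order in $\mathrm{Lip}'$ cannot be improved \cite{RSS19}. Second order is known for special data made of finitely many shocks \cite{FS16}, and for front tracking \cite{Sol18}, which evolves the positions of the discontinuities of an inviscid solution.

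The main purpose of this article is to answer the three questions affirmatively for \eqref{PDE}, with the $L^2$-norm in \eqref{Qdef}, for initial data whose slope is bounded above and forcings that are Lipschitz in space. By Oleinik's inequality, $K-y_x$ is a positive measure for some $K$ independent of $\nu$. The low modes of $y$ are the first trigonometric moments of this measure. We call $h$ {\it realizable} if the reconstructed state $y_\fc+h(y_\fc)$ keeps this positivity (Definition \ref{def:real}). This one constraint has the following consequences.
\begin{itemize}
\item[(i)] The reduced system has error $O(m^{-2})$ in $\mathrm{Lip}'$ and $O(m^{-1})$ in $L^1$, uniformly in $\nu$ (Theorem \ref{thm:closure}). For Lipschitz actuators and targets, its optimal controllers are globally optimal for the PDE up to $O(m^{-2})$ for a tracking cost, and up to $O(m^{-1})$ with a terminal payoff (Corollary \ref{cor:control}).
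\item[(ii)] Its time-integrated squared $L^2$-error, high modes included, is $O(m^{-2+\eps}+\nu)$ (Theorem \ref{thm:ms}). If the dissipated energy is bounded below, then $Q\to0$ in each range $1\ll m\le\nu^{-a}$, $a<1$, and one realizable $h$ achieves $Q=O(m^{-1+\eps}+\nu m)$ (Corollary \ref{cor:defect}).
\item[(iii)] The two orders of convergence of the state in (i), and the exponent $2$ in (ii), are optimal. At a prescribed time, on the other hand, every continuous $\nu$-independent $h$ has worst-case squared error at least of order $m^{-1}$, which $h=0$ already achieves (Proposition \ref{prop:sharp}).
\end{itemize}

Several ingredients have precedents. Sawtooth functions fitted to Fourier coefficients were used for shock computations in \cite{CGS89}; see also \cite{Eck95}. Realizability is a standard requirement on moment closures \cite{Lev96}, and our explicit closure is a relative of Pisarenko's decomposition \cite{Pis73} and of the quadrature method of moments \cite{McG97}. A different use of moments, by convex relaxation in space-time, appears in \cite{MWHL}. That inviscid solutions have no Cantor part at most times is due to Ambrosio and De Lellis \cite{ADL04}; Lemma \ref{lem:entropy} is a quantitative statement in the same spirit. The principal new device is a barrier which shows that positivity and finitely many exact moment equations force second-order accuracy. Its construction is one-dimensional, and we make no claim in higher dimensions.

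The plan is as follows. Section \ref{sec:frame} fixes the framework, and Section \ref{sec:real} introduces realizable manifolds. Sections \ref{sec:closure}, \ref{sec:defect} and \ref{sec:sharp} prove (i), (ii) and (iii), respectively. Global existence for the reduced system is proved in Appendix \ref{app}.

\section{Optimal Control of a Burgers-type Equation, and Functional Framework}\label{sec:frame}

Let $\T=\R/2\pi\mathbb Z$, and let $\cH$ be the space of real functions of mean zero in $L^2(\T)$, with norm $\|\cdot\|$. Functions and measures on $\T$ are also regarded as periodic objects on $\R$, and all convolutions are taken on $\R$. We write $\widehat v(n)=\frac1{2\pi}\int_\T ve^{-inx}$ and
\[
\|v\|_{\mathrm{Lip}'}=\sup\Bigl\{\int_\T v\varphi\dd x:\ \|\varphi_x\|_\infty\le1\Bigr\}.
\]
For $m\ge2$, the projector $P_\fc$ retains the frequencies $|n|\le m$, and $P_\fs=I-P_\fc$. We set $\cH^\fc=P_\fc\cH$, $\cH^\fs=P_\fs\cH$, $y_\fc=P_\fc y$ and $y_\fs=P_\fs y$. Inequalities for derivatives are understood in the sense of distributions.

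\medskip
{\bf Standing Hypothesis.} {\it The numbers $T,M>0$ and $\lambda\ge0$ are fixed, and $0<\nu\le1$. The initial datum $y_0\in\cH$ and the forcing $f\in L^2(0,T;\cH)$ satisfy}
\begin{equation}\label{H}\tag{H}
\partial_xy_0\le M,\qquad \int_0^T\omega(t)\dd t\le M,\qquad\text{where }\omega(t):=\|f_x(t)\|_\infty .
\end{equation}

Equation \eqref{PDE} has a unique solution $y\in C([0,T];\cH)\cap L^2(0,T;H^1)$, which for fixed $\nu$ depends continuously on $(y_0,f)\in\cH\times L^2(0,T;\cH)$. For smooth data, $p=y_x$ solves $p_t+yp_x=\nu p_{xx}+\lambda p-p^2+f_x$. The maximum principle and mollification of the data therefore give Oleinik's bound
\begin{equation}\label{oleinik}
y_x(t)\le 2Me^{\lambda T},\qquad t\in[0,T].
\end{equation}
If $v\in\cH$ and $v_x\le K$, then $K-v_x$ is a positive measure of mass $2\pi K$. Hence
\begin{equation}\label{basic}
\|v\|_\infty\le \mathrm{TV}(v)\le4\pi K,\qquad |\widehat v(n)|\le K/|n|,\qquad \|P_\fs v\|^2\le 4\pi K^2/m .
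\end{equation}
In particular, these functions form a compact subset of $\cH$.

For the control problem, let $U$ be a Hilbert space and $\mathfrak C:U\to\cH\cap W^{1,\infty}(\T)$ a bounded linear operator. An example is $\mathfrak Cu=\sum_iu_ib_i$ with finitely many Lipschitz actuators $b_i\in\cH$, which may have small supports. Let $Y\in L^2(0,T;\cH)$ satisfy $\int_0^T\|Y_x\|_\infty\dd t<\infty$, and let $Y_T\in L^\infty(\T)$, $\alpha_1>0$ and $\alpha_2\ge0$. We define
\begin{equation}\label{cost}
J(y,u)=\frac12\int_0^T\bigl(\|y-Y\|^2+\alpha_1\|u\|_U^2\bigr)\dd t+\frac{\alpha_2}2\|y(T)-Y_T\|^2,
\end{equation}
and consider the problem
\begin{equation}\label{P}\tag{$\mathcal P$}
J^*:=\inf\bigl\{J(y,u):\ u\in L^2(0,T;U),\ y\text{ solves \eqref{PDE} with }f=\mathfrak Cu,\ y(0)=y_0\bigr\}.
\end{equation}

\begin{rem}
After rescaling and odd extension, the Dirichlet problem of \cite{CL15} is the restriction of \eqref{PDE} to odd functions. The manifolds $h^0$ and $h^\sharp$ constructed below preserve oddness, so our results apply to that problem, with $m$ sine modes, whenever the odd extensions satisfy the assumptions above. Controls that are merely square integrable in space are not covered. We measure defects in $L^2$, whereas the computations of \cite{CL15} use the $H^1$-norm, which diverges as $\nu\to0$ in the presence of shocks.
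\end{rem}

\section{Realizable Manifolds: Definition, Toeplitz Characterization and Analytic Formulas}\label{sec:real}

\subsection{Realizable manifolds}
For $\xi\in\cH^\fc$, let $\kappa(\xi)$ be the largest eigenvalue of the Hermitian Toeplitz matrix $\bigl(\widehat{\xi_x}(j-j')\bigr)_{0\le j,j'\le m}$. Equivalently,
\begin{equation}\label{kappa}
\kappa(\xi)=\max\Bigl\{\int_\T\xi_x|q|^2\dd x:\ q=\sum_{j=0}^mq_je^{ijx},\ \int_\T|q|^2\dd x=1\Bigr\}.
\end{equation}
This function is convex and positively homogeneous. It is positive for $\xi\ne0$, because the matrix has trace zero. Let
\[
\cS_K(\xi)=\{v\in\cH:\ P_\fc v=\xi,\ v_x\le K\}.
\]

We use Carath\'eodory's theorem \cite[Chap.~4]{GS58}: {\it if a Hermitian Toeplitz matrix $(c_{j-j'})_{0\le j,j'\le m}$ is positive semidefinite and singular, then exactly one nonnegative measure on $\T$ has Fourier coefficients $c_n$ for $|n|\le m$, and it consists of at most $m$ atoms.}

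\begin{lem}\label{lem:cara}
The set $\cS_K(\xi)$ is nonempty if and only if $K\ge\kappa(\xi)$. For $K=\kappa(\xi)$ it has a single element, denoted $\xi+h^0(\xi)$. The map $h^0:\cH^\fc\to\cH^\fs$ is continuous.
\end{lem}

\begin{proof}
If $v\in\cS_K(\xi)$, testing $v_x\le K$ against $|q|^2$ gives $\kappa(\xi)\le K$. The Toeplitz matrix of $\kappa(\xi)-\xi_x$ is positive semidefinite and singular. The map $v\mapsto\kappa(\xi)-v_x$ is a bijection from $\cS_{\kappa(\xi)}(\xi)$ onto the set of its representing measures, which is a singleton. Finally, if $\xi_j\to\xi$, then $\xi_j+h^0(\xi_j)$ is relatively compact by \eqref{basic}, and every limit point belongs to $\cS_{\kappa(\xi)}(\xi)$.
\end{proof}

If $\sum_ja_j\delta_{x_j}$ is the representing measure, then
\begin{equation}\label{h0}
\boxed{h^0(\xi)(x)=-\frac1\pi\sum_ja_j\sum_{n>m}\frac{\sin n(x-x_j)}n .}
\end{equation}
The points $x_j$ are among the zeros of a maximizer $q$ in \eqref{kappa}, and the weights $a_j$ solve a Vandermonde system. The function $\xi+h^0(\xi)$ is a sawtooth with slope $\kappa(\xi)$ and at most $m$ downward jumps. By uniqueness, it is odd when $\xi$ is odd.

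\begin{defi}\label{def:real}
Let $K\ge0$. A continuous map $h:\cH^\fc\to\cH^\fs$, or its graph, is called {\it $K$-realizable} if
\[
\partial_x\bigl(\xi+h(\xi)\bigr)\le\max\{K,\kappa(\xi)\}\qquad\text{for all }\xi\in\cH^\fc .
\]
\end{defi}

The map $h^0$ is $K$-realizable for every $K\ge0$. By Lemma \ref{lem:cara}, every $K$-realizable map agrees with $h^0$ where $\kappa\ge K$.

\subsection{The reduced system}
From now on $K\ge0$ is fixed and $h$ is $K$-realizable. The reduced system has the same form as in \cite{CL15}, with no added dissipation:
\begin{equation}\label{ODE}
\boxed{\frac{\mathrm dz}{\mathrm dt}=\nu z_{xx}+\lambda z-\frac12\partial_xP_\fc\bigl[(z+h(z))^2\bigr]+P_\fc f,\qquad z(0)=P_\fc y_0 .}
\end{equation}
Its vector field is continuous in $z$. We do not claim uniqueness of solutions; all our estimates hold for every solution.

\begin{prop}\label{prop:exist}
The system \eqref{ODE} has an absolutely continuous solution on $[0,T]$. Every solution satisfies
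\[
\partial_x\bigl(z+h(z)\bigr)\le(K+2M)e^{\lambda T}.
\]
\end{prop}

The proof is in Appendix \ref{app}. Set
\[
K_*=1+(K+2M)e^{\lambda T},\qquad \cV=\{v\in\cH:\ v_x\le K_*-1\},\qquad \mu_v=K_*-v_x .
\]
For $v\in\cV$, the measure $\mu_v$ dominates Lebesgue measure and has mass $2\pi K_*$ per period. Only the following properties of $z+h(z)$ will be used.

\begin{defi}
A {\it moment solution} is a function $w\in C([0,T];\cH)$ with values in $\cV$ such that $P_\fc w$ is absolutely continuous, $P_\fc w(0)=P_\fc y_0$, and
\begin{equation}\label{moment}
\partial_tP_\fc w=P_\fc\bigl(\nu w_{xx}+\lambda w-\tfrac12(w^2)_x+f\bigr)\qquad\text{for a.e. }t .
\end{equation}
\end{defi}

Both $y$ and the lifted trajectory $z+h(z)$ are moment solutions. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $T,M,\lambda,K$ and on the auxiliary exponents $N,\delta,\eps$ introduced below. They never depend on $m$, $\nu$ or $h$.

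\section{Realizable Manifolds for Closure and Suboptimal Control}\label{sec:closure}

\subsection{Error estimates}
Let $F(t)$ be the primitive of $f(t)$ with mean zero. The {\it potential} $\Psi$ of a moment solution $w$ is the primitive of $w$ whose integral is fixed by
\begin{equation}\label{mean}
\frac{\mathrm d}{\mathrm dt}\int_\T\Psi=\lambda\int_\T\Psi-\frac12\|w\|^2,\qquad\int_\T\Psi(0)=0 .
\end{equation}
We denote the potential of $y$ by $\psi$. Then
\begin{equation}\label{HJ}
\psi_t=\nu\psi_{xx}+\lambda\psi-\tfrac12\psi_x^2+F,\qquad
\partial_tP_\fc\Psi=P_\fc\bigl(\nu\Psi_{xx}+\lambda\Psi-\tfrac12w^2+F\bigr).
\end{equation}

\begin{table}[h]
\caption{Main notation of Sections \ref{sec:closure} and \ref{sec:defect}}
\centering
\begin{tabular}{ll}
\toprule
symbol & meaning\\
\midrule
$y$, $\psi$ & the PDE solution and its potential\\
$w$, $\Psi$ & a moment solution, such as $z+h(z)$, and its potential\\
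$\mu_v$ & the positive measure $K_*-v_x$\\
$\ell$ & the cutoff length $1/m$\\
$\widetilde v$ & the mean of the two one-sided limits of $v$\\
\bottomrule
\end{tabular}
\end{table}

\begin{thm}\label{thm:closure}
Assume the Standing Hypothesis. Let $w$ be any moment solution, for instance $w=z+h(z)$ with $z$ a solution of \eqref{ODE}. Then, for every integer $N\ge4$ and all $(t,x)\in[0,T]\times\T$,
\begin{equation}\label{pointwise}
|\psi(t,x)-\Psi(t,x)|\le\frac Cm\int_\R\frac{\mu_{w(t)}(\mathrm dx')}{(1+m|x-x'|)^N}.
\end{equation}
Consequently, for all $t\in[0,T]$,
\begin{equation}\label{rates}
\|y(t)-w(t)\|_{\mathrm{Lip}'}\le\frac C{m^2},\qquad
\|y(t)-w(t)\|_{L^1}\le\frac Cm,\qquad
\Bigl|\int_0^t\bigl(\|y\|^2-\|w\|^2\bigr)\Bigr|\le\frac C{m^2}.
\end{equation}
\end{thm}

The last estimate is finer, by a factor $m^{-1}$, than the bound \eqref{basic} on the energy of the high modes. It allows quadratic running costs to be computed to second order. The reduced optimal control problem is
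\begin{equation}\label{Psub}\tag{$\mathcal P_{\mathrm{sub}}$}
J_R^*:=\inf\bigl\{J(z+h(z),u):\ u\in L^2(0,T;U),\ z\text{ solves \eqref{ODE} with }f=\mathfrak Cu\bigr\}.
\end{equation}

\begin{cor}\label{cor:control}
Let $\partial_xy_0\le M$ and $0<\nu\le1$, and let $\mathfrak C$ and $J$ be as in Section \ref{sec:frame}. Then \eqref{Psub} has a minimizer. If $u_R^*$ is any minimizing control and $y_R^*$ is the solution of \eqref{PDE} driven by $\mathfrak Cu_R^*$, then
\[
|J_R^*-J^*|+\bigl(J(y_R^*,u_R^*)-J^*\bigr)\le C\Bigl(\frac1{m^2}+\frac{\alpha_2}m\Bigr).
\]
Here $C$ also depends on $\mathfrak C,Y,Y_T,\alpha_1,\alpha_2$, but not on $m$ or $\nu$.
\end{cor}

The comparison is with the global infimum of \eqref{P}. Neither uniqueness nor nondegeneracy of an optimal control is assumed.

\subsection{Proofs of Theorem \ref{thm:closure} and Corollary \ref{cor:control}}\label{ss:proofs}
We first construct two kernels. Let $\theta\ge0$ be a nonzero even Schwartz function whose Fourier transform is supported in $[-1,1]$. Write $\langle s\rangle=(1+s^2)^{1/2}$, and define
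\[
\rho=c_0\,\theta*\langle\cdot\rangle^{-N-2},\qquad k(s)=c_1\int_{|s|}^\infty\sigma\rho(\sigma)\dd\sigma,
\]
with $c_0,c_1$ chosen so that $\int\rho=\int k=1$. Both kernels are smooth and even, and
\begin{equation}\label{kernels}
\rho\asymp\langle s\rangle^{-N-2},\qquad k\asymp\langle s\rangle^{-N},\qquad k'=-c_1s\rho,\qquad |k''|\le C\langle s\rangle^{-N-1}.
\end{equation}
The Fourier transform of $\rho$ is supported in $[-1,1]$, and by the formula for $k'$ so is that of $k$. For any kernel $\varphi$, put $\varphi_\ell(x)=\ell^{-1}\varphi(x/\ell)$. Convolution with $\rho_\ell$ or $k_\ell$ then annihilates all frequencies $|n|>m$.

The function $G(s)=\int_{|s|}^\infty(\sigma-|s|)\rho(\sigma)\dd\sigma$ satisfies $0\le G\le Ck$ and $G''=\rho-\delta_0$. Hence $\varphi-\rho_\ell*\varphi=-\ell^2G_\ell*\varphi_{xx}$ for periodic $\varphi$. It follows that $|F-\rho_\ell*F|\le C\ell^2\omega$, and that
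\begin{equation}\label{smooth}
-C\ell^2\le\varphi-\rho_\ell*\varphi\le C\ell^2\,k_\ell*\mu_v\qquad\text{whenever }\varphi_x=v\in\cV .
\end{equation}

Our barrier is built from
\[
g(t,\cdot)=k_\ell*\mu_{w(t)} .
\]
This is a trigonometric polynomial with absolutely continuous coefficients. It satisfies $g\ge1$ and $\int_\T g=2\pi K_*$, and $g(t,x')\le Cg(t,x)$ when $|x-x'|\le\ell$. The next lemma says that, away from its peaks, $g$ grows along the flow at a rate that controls the local variance of $w$.

\begin{lem}\label{lem:barrier}
For a.e.\ $t$ the following holds. Let $\bar x\in\T$ satisfy $g(\bar x)\le g(\bar x+\sigma\ell)$ for some $\sigma\in\{-1,1\}$, and put $b=\widetilde w(\bar x)$. Then there is a number $D\ge0$ such that
\begin{align}
(g_t-\nu g_{xx}+bg_x)(\bar x)&\ge\ell^{-2}D-C(1+\omega)g(\bar x),\label{A}\\
\bigl(\rho_\ell*(w-b)^2\bigr)(x)&\le C(D+\ell^2)\qquad\text{for }|x-\bar x|\le\ell .\label{B}
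\end{align}
\end{lem}

\begin{proof}
Define
\[
r(s)=\widetilde w(\bar x-\ell s)-b+K_*\ell s .
\]
This function is nondecreasing, vanishes at $0$, grows at most linearly, and equals the mean of its one-sided limits. In particular $\mathrm d(r^2)=2r\dd r$. The measure $\mathrm dr$ is the image of $\mu_w$ under $x'\mapsto(\bar x-x')/\ell$, so that
\begin{equation}\label{gr}
\ell\,g(\bar x+\tau\ell)=\int k(s+\tau)\dd r(s),\qquad\tau\in\R .
\end{equation}
Since $k'$ and $r$ have opposite signs, an integration by parts gives
\[
D:=\frac12\int k''r^2\dd s=\int|k'|\,|r|\dd r\ge0 .
\]

We have $g=K_*-k_\ell*w_x$ and $\int k''=0$. Equation \eqref{moment} therefore yields
\[
g_t-\nu g_{xx}+bg_x=\tfrac12(k_\ell)''*(w-b)^2+\lambda(g-K_*)-k_\ell*f_x .
\]
At $\bar x$, the first term on the right equals
\[
\frac1{2\ell^2}\int k''(r-K_*\ell s)^2\dd s=\frac D{\ell^2}+\frac{K_*}\ell\int(sk'-k)\dd r+K_*^2 ,
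\]
where we used $(sk'-k)'=sk''$ and $\int s^2k''=2$. Since $|sk'|\le Ck$ and $g\ge1$, \eqref{A} follows from \eqref{gr}.

To prove \eqref{B}, let $a$ be the $\mathrm dr$-measure of $[-\frac14,\frac14]$. On this interval, $k(s)-k(s+\sigma)\ge k(\frac14)-k(\frac34)>0$. Outside it, $|k(s)-k(s+\sigma)|\le C|k'(s)|$ by \eqref{kernels}. The hypothesis on $\bar x$ and \eqref{gr} thus give
\[
a\le C\int|k'|\dd r .
\]
Write the square of the integral over $(0,\infty)$ as a double integral, and bound $|k'|$ by its maximum at the smaller of the two variables. This gives
\[
\Bigl(\int_{(0,\infty)}|k'|\dd r\Bigr)^2\le2\|k'\|_\infty\int_{(0,\infty)}|k'|\,r\dd r .
\]
The negative half-line is treated in the same way, and $k'(0)=0$. Hence $a^2\le CD$.

Finally, let $\Theta(s)=\int_{|s|}^\infty\rho$, and integrate $\int\rho r^2\dd s$ by parts on each half-line. We have $|r|\le a$ on $[-\frac14,\frac14]$ and $\Theta\le C|k'|$ elsewhere, so
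\[
\int\rho r^2\dd s\le a^2+2\int\Theta|r|\dd r\le C(a^2+D)\le CD .
\]
Since $\rho(s+\tau)\le C\rho(s)$ for $|\tau|\le1$, the left side of \eqref{B} is at most $C\int\rho\,(r-K_*\ell s)^2\dd s\le C(D+\ell^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closure}]
Let $e=\psi-\rho_\ell*\Psi$. By \eqref{HJ},
\begin{equation}\label{eqe}
e_t-\nu e_{xx}-\lambda e=\tfrac12\rho_\ell*w^2-\tfrac12\psi_x^2+(F-\rho_\ell*F).
\end{equation}
Because $P_\fc\Psi(0)=P_\fc\psi(0)$, \eqref{smooth} gives
\begin{equation}\label{e0}
-C\ell^2\le e(0,\cdot)\le C\ell^2g(0,\cdot).
\end{equation}
Steps 1 and 2 propagate these two bounds, and Step 3 draws the conclusions.

We may compute as if $\psi$ were smooth. Indeed, keep $w$ fixed and replace $\psi$ by the potential $\psi^j$ of the PDE solution with smooth data $(y_0^j,f^j)\to(y_0,f)$ in $\cH\times L^2(0,T;\cH)$. Then $\psi^j\to\psi$ uniformly. The additional terms in \eqref{eqe} and \eqref{e0} tend to zero in $L^1(0,T;L^\infty)$ and $L^\infty$, respectively, and disappear from the Gronwall estimates below in the limit. The extrema considered below are then absolutely continuous in $t$, and for a.e.\ $t$ their derivatives can be computed at any extremal point.

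\smallskip
{\bf Step 1.} At a minimum point of $e(t,\cdot)$ we have $e_{xx}\ge0$ and $\psi_x=\rho_\ell*w$. By Jensen's inequality, $\psi_x^2\le\rho_\ell*w^2$ there. Thus $\frac{\mathrm d}{\mathrm dt}\min e\ge\lambda\min e-C\ell^2\omega$, which gives $e\ge-C\ell^2$.

\smallskip
{\bf Step 2.} For any number $b$, we have $\frac12\psi_x^2\ge b\psi_x-\frac12b^2$. Hence \eqref{eqe} implies
\begin{equation}\label{ineqe}
e_t-\nu e_{xx}+be_x\le\lambda e+\tfrac12\rho_\ell*(w-b)^2+C\ell^2\omega .
\end{equation}
Let $\Lambda(t)=\Lambda_0\exp\bigl(\beta\int_0^t(1+\omega)\bigr)$, with $\Lambda_0\ge1$ and $\beta>0$ to be chosen, and set
\[
Z(t)=\max_{x\in\T,\ \sigma=\pm1}\Bigl[e(t,x)-\Lambda(t)\,\ell^2g\bigl(t,x-\tfrac12\sigma\ell\bigr)\Bigr].
\]
By \eqref{e0}, $Z(0)\le0$ if $\Lambda_0$ is large enough.

Let $(x,\sigma)$ be a maximizer at time $t$, and put $\bar x=x-\frac12\sigma\ell$. Maximality in $x$ gives
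\[
e_x(x)=\Lambda\ell^2g_x(\bar x),\qquad e_{xx}(x)\le\Lambda\ell^2g_{xx}(\bar x).
\]
Maximality in $\sigma$ gives $g(\bar x)\le g(\bar x+\sigma\ell)$, so Lemma \ref{lem:barrier} applies. This is the reason for using two translates of $g$. Take $b=\widetilde w(\bar x)$ in \eqref{ineqe}, subtract $\Lambda\ell^2$ times \eqref{A}, and use \eqref{B}. Since $e(x)=Z+\Lambda\ell^2g(\bar x)$ and $\Lambda g\ge1$, we obtain
\[
Z'\le\lambda Z+(C-\Lambda)D+(C-\beta)(1+\omega)\Lambda\ell^2g(\bar x),
\]
with $C$ independent of $\Lambda_0$ and $\beta$. Choosing $\Lambda_0,\beta\ge C$ gives $Z'\le\lambda Z$. Thus $Z\le0$ on $[0,T]$, and $e\le C\ell^2g$.

\smallskip
{\bf Step 3.} The two bounds on $e$, together with \eqref{smooth} for $\varphi=\Psi$, give
\begin{equation}\label{pointwise2}
|\psi-\Psi|\le C\ell^2\,k_\ell*\mu_w ,
\end{equation}
which is \eqref{pointwise}. Integration in $x$ gives $\|\psi-\Psi\|_{L^1}\le C\ell^2$, and hence the first estimate in \eqref{rates}. The second follows from
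\[
\|\varphi_x\|_{L^1}\le2\ell^{-1}\|\varphi\|_{L^1}+\ell\,\mathrm{TV}(\varphi_x),\qquad\varphi=\psi-\Psi,
\]
which is obtained by comparing $\varphi_x$ with a difference quotient of step $\ell$. The third follows from \eqref{mean}, which gives
\[
\frac12\int_0^t\bigl(\|w\|^2-\|y\|^2\bigr)=\int_\T\varphi(t)-\lambda\int_0^t\!\int_\T\varphi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:control}]
By \eqref{oleinik}, \eqref{basic} and Proposition \ref{prop:exist}, the control $u=0$ has cost at most $C$ in both problems. Since $\alpha_1>0$, both infima may be restricted to a ball of $L^2(0,T;U)$ that is independent of $m$ and $\nu$ and contains all minimizers. On this ball, \eqref{H} holds after enlarging $M$.

Along a minimizing sequence for \eqref{Psub}, the states $z$ are bounded in $H^1(0,T;\cH^\fc)$. After extraction they converge uniformly, and the controls converge weakly. Since $h$ is continuous, the limit solves \eqref{ODE}, and by weak lower semicontinuity it is a minimizer.

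For a control $u$ in the ball, let $y$ be the PDE solution and $w=z+h(z)$ any lifted solution. Then
\begin{align*}
J(y,u)-J(w,u)={}&\frac12\int_0^T\bigl(\|y\|^2-\|w\|^2\bigr)-\int_0^T\!\!\int_\T(y-w)Y\\
&+\frac{\alpha_2}2\int_\T\bigl(y(T)-w(T)\bigr)\bigl(y(T)+w(T)-2Y_T\bigr).
\end{align*}
By \eqref{rates}, this is at most $\Delta:=C(m^{-2}+\alpha_2m^{-1})$ in absolute value. Therefore $|J_R^*-J^*|\le\Delta$ and $J(y_R^*,u_R^*)\le J_R^*+\Delta\le J^*+2\Delta$.
\end{proof}

\section{The Parameterization Defect in the Inertial Range}\label{sec:defect}

\subsection{Mean-square estimates}
At a fixed time, Theorem \ref{thm:closure} gives only $\|y-w\|^2\le C/m$, which is the size of the discarded energy. Averaging in time gains almost a full power of $m$ when the viscosity is small.

\begin{thm}\label{thm:ms}
Assume the Standing Hypothesis, and let $0<\eps<1$.
\begin{itemize}
\item[(i)] For every $K$-realizable $h$ and every solution $z$ of \eqref{ODE},
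\[
\int_0^T\|y-z-h(z)\|^2\dd t\le C\bigl(m^{-2+\eps}+\nu\bigr).
\]
\item[(ii)] For every $K$-realizable $h$,
\[
\int_0^T\|y_\fs-h(y_\fc)\|^2\dd t\le Cm^{-1+\eps}\bigl(m^{-1}+\nu m\bigr)^{1/2}.
\]
\item[(iii)] For $K=2Me^{\lambda T}$ there is a $K$-realizable map $h^\sharp$, depending only on $m,\eps,T,M,\lambda$, such that
\[
\int_0^T\|y_\fs-h^\sharp(y_\fc)\|^2\dd t\le C\bigl(m^{-2+\eps}+\nu\bigr).
\]
\end{itemize}
\end{thm}

To bound the ratio \eqref{Qdef}, we also need a lower bound on its denominator. This comes from the dissipated energy
\[
\cE=\nu\int_0^T\|y_x\|^2\dd t .
\]
For fixed data, $\cE$ stays bounded below as $\nu\to0$ whenever the inviscid entropy solution loses energy in shocks before time $T$.

\begin{cor}\label{cor:defect}
Under the same assumptions, there is $c>0$ such that, whenever $m^{-1}+\nu m\le c\,\cE$,
\[
\int_0^T\|y_\fs\|^2\dd t\ge\frac{c\,\cE^2}m .
\]
In that case the defect \eqref{Qdef} satisfies
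\begin{align*}
Q&\le C\cE^{-2}m^\eps\bigl(m^{-1}+\nu m\bigr)^{1/2}&&\text{for every $K$-realizable }h,\\
Q&\le C\cE^{-2}\bigl(m^{-1+\eps}+\nu m\bigr)&&\text{for }h=h^\sharp .
\end{align*}
\end{cor}

Thus, for fixed $0<a<1$ and $\cE_0>0$, the defect of the explicit manifold \eqref{h0} tends to zero as $m\to\infty$ with $m\le\nu^{-a}$, uniformly over all data satisfying \eqref{H} and $\cE\ge\cE_0$. In the same regime, the error in Theorem \ref{thm:ms}(i) is negligible compared with that of any approximation taking values in $\cH^\fc$.

\subsection{Two preparatory lemmas}
For $v\in\cV$ and $L>0$, define
\[
\cW_L(v)=\int_{x\in\T}\int_{|x'-x|\le L}|x-x'|\,\mu_v(\mathrm dx')\,\mu_v(\mathrm dx).
\]
A jump of $v$ does not interact with itself in this integral, whereas a smeared front or a cluster of jumps does. The first lemma shows that such structures are short-lived, even for moment solutions. The second shows that, in their absence, \eqref{pointwise2} locates the jumps to a precision much finer than $\ell$.

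\begin{lem}\label{lem:entropy}
Let $0<\delta<1$ and $m^{\delta-1}\le L\le24$. Every moment solution $w$ satisfies
\[
\int_0^T\cW_L(w(t))\dd t\le C\bigl(L^2\log m+\nu\bigr).
\]
\end{lem}

\begin{proof}
Since $\cW_L\le C$ and $L\ge1/m$, we may assume that $m$ is large. Let $\Gamma$ be the centered Gaussian density of variance $L^2$. Put $\mu=\mu_{w(t)}$ and $p=\Gamma*\mu$, so that $1\le p\le Cm$. We compute the growth of the entropy of $p$.

\smallskip
{\bf Step 1.} The chain rule for functions of bounded variation gives $\frac12(w^2)_x=K_*w-\widetilde w\mu$. By \eqref{moment}, $\partial_tP_\fc p=P_\fc\mathcal N$, where
\[
\mathcal N=-\partial_x\Gamma*(\widetilde w\mu)+\nu p_{xx}+(K_*-\lambda)(K_*-p)-\Gamma*f_x .
\]
This function has mean zero, and $\|\mathcal N\|_\infty\le Cm^3(1+\omega)$.

Convolution with $\Gamma$ multiplies the $n$th mode by $e^{-n^2L^2/2}$, and $|n|L\ge|n|^\delta$ for $|n|>m$. Hence $\|P_\fs p\|_\infty$ and $(1+\omega)^{-1}\|P_\fs\mathcal N\|_\infty$ are $O(m^{-j})$ for every $j$. In particular $P_\fc p\ge\frac12$. The entropy $S(t)=\int_\T P_\fc p\,\log P_\fc p$ therefore satisfies $|S|\le C\log m$ and $S'=\int_\T\mathcal N\log p+O(1+\omega)$. Integrating by parts, we find
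\begin{equation}\label{Sprime}
S'\ge\int_\T\frac{p_x}p\,\Gamma*(\widetilde w\mu)-\nu\int_\T\frac{p_x^2}p-C(1+\omega)\log m .
\end{equation}

\smallskip
{\bf Step 2.} For each $x$, let $X,X'$ be independent real random variables with law $\pi_x=\Gamma(x-\cdot)\mu/p(x)$. Write $\mathbb E_x$ and $\Cov_x$ for the corresponding expectation and covariance. Then
\[
\frac{p_x}p=\frac{\mathbb E_x[X-x]}{L^2},\qquad\int_\T p\,\mathbb E_x\bigl[(X-x)^2\bigr]\dd x=2\pi K_*L^2 .
\]
It follows that $\int_\T p_x^2/p\le CL^{-2}$. Moreover, $p\,\mathbb E_x[(X-x)\widetilde w(X)]=L^2\partial_x\Gamma*(\widetilde w\mu)$ has integral zero over $\T$. Consequently, with $\mathcal M(x')=K_*x'-\widetilde w(x')$,
\begin{equation}\label{cov}
\begin{aligned}
\int_\T\frac{p_x}p\,\Gamma*(\widetilde w\mu)&=-\frac1{L^2}\int_\T p\,\Cov_x\bigl(X,\widetilde w(X)\bigr)\dd x\\
&\ge\frac1{L^2}\int_\T p\,\Cov_x\bigl(X,\mathcal M(X)\bigr)\dd x-C .
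\end{aligned}
\end{equation}

Let $\Phi_x(x')=\frac12\mathbb E_x\operatorname{sgn}(x'-X')$. The functions $\mathcal M$ and $\Phi_x$ are primitives of $\mu$ and $\pi_x$, and both take midpoint values at their jumps. Since $\mu\ge p(x)\pi_x/\Gamma(0)$, the function $\mathcal M-p(x)\Phi_x/\Gamma(0)$ is nondecreasing. Hence
\[
\Cov_x\bigl(X,\mathcal M(X)\bigr)\ge\frac{p(x)}{\Gamma(0)}\Cov_x\bigl(X,\Phi_x(X)\bigr)=\frac{p(x)}{4\Gamma(0)}\,\mathbb E_x|X-X'| .
\]
By periodicity and Fubini's theorem,
\[
\int_\T p^2\,\mathbb E_x|X-X'|\dd x=\int_\T\int_\R(\Gamma*\Gamma)(x'-x'')\,|x'-x''|\,\mu(\mathrm dx'')\mu(\mathrm dx')\ge\frac{\Gamma(0)}2\,\cW_L(w),
\]
because $\Gamma*\Gamma\ge\Gamma(0)/2$ on $[-L,L]$. Inserting these bounds in \eqref{Sprime} gives
\[
S'\ge\frac{\cW_L(w)}{8L^2}-\frac{C\nu}{L^2}-C(1+\omega)\log m .
\]
Integration over $[0,T]$ proves the lemma.
\end{proof}

\begin{lem}\label{lem:stab}
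Let $k$ be the kernel of Section \ref{ss:proofs} with exponent $N$. Let $v_1,v_2\in\cV$, and suppose that $v_1-v_2$ has a primitive $e$ with
\begin{equation}\label{hyp}
|e|\le A\ell^2\,k_\ell*\mu_{v_2}.
\end{equation}
Then, for $\ell\le L\le1$ and with $C$ depending also on $A$,
\[
\|v_1-v_2\|^2\le C\bigl(\cW_{12L}(v_1)+\cW_{12L}(v_2)+\ell(\ell/L)^N\bigr).
\]
\end{lem}

\begin{proof}
Write $\mu_i=\mu_{v_i}$, so that $e_{xx}=\mu_2-\mu_1$. For $R\in\{L,3L\}$, put
\[
W_i^R(x)=\int_{|x'-x|\le R}|x'-x|\,\mu_i(\mathrm dx'),\qquad B_R(x)=W_2^{3R}(x)+\ell(\ell/R)^N .
\]

\smallskip
{\bf Step 1.} Fix $x$, and let $I=\{x':R\le|x'-x|\le2R\}$. The set $\{R/2\le|x'-x|\le3R\}$ has $\mu_2$-measure at most $2W_2^{3R}(x)/R$. The rest of $\mu_2$ lies at distance at least $R/2$ from $I$, so it contributes at most $C\ell^{N-1}R^{-N}$ to $k_\ell*\mu_2$ at each point of $I$. Since $\ell\le R$, \eqref{hyp} gives
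\begin{equation}\label{annulus}
\frac1R\int_I|e|\le CB_R(x).
\end{equation}

Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\chi^R(s)=\chi(s/R)$. Test $e_{xx}=\mu_2-\mu_1$ against the following three functions of $s=x'-x$:
\[
R\chi^R(s),\qquad s\chi^R(s),\qquad\tfrac12|s|\chi^R(s).
\]
Their second derivatives are $O(1/R)$ and supported in $I$, apart from a unit Dirac mass at $s=0$ for the third. By \eqref{annulus},
\begin{gather}
R\Bigl|\int\chi^R\dd(\mu_1-\mu_2)\Bigr|+\Bigl|\int s\chi^R\dd\mu_1\Bigr|\le CB_R(x),\label{match}\\
|e(x)|\le W_1^{2R}(x)+CB_R(x).\label{esup}
\end{gather}
Now $\|v_1-v_2\|^2=\int_\T e\dd(\mu_1-\mu_2)$. Using \eqref{esup} with $R=L$, we obtain
\[
\|v_1-v_2\|^2\le C\bigl(\cW_{3L}(v_1)+\cW_{3L}(v_2)+\ell(\ell/L)^N+\mathcal X\bigr),
\]
where $\mathcal X=\int_\T W_1^{3L}\dd\mu_2=\int_\T W_2^{3L}\dd\mu_1$.

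\smallskip
{\bf Step 2.} To bound $\mathcal X$, take $R=3L$ and set $a_i(x)=\int\chi^R(x'-x)\mu_i(\mathrm dx')>0$. If $a_1<a_2/2$, then \eqref{match} gives
\[
W_1^R(x)\le Ra_1\le R(a_2-a_1)\le CB_R(x).
\]
Otherwise, let $\bar s=a_1^{-1}\int s\chi^R\dd\mu_1$. By \eqref{match}, $a_1|\bar s|\le CB_R(x)$. The inequality $|s|\le|s-\bar s|+|\bar s|$ and Jensen's inequality then give
\[
W_1^R(x)\le\frac2{a_2(x)}\iint|x'-x''|\,\chi^R(x'-x)\chi^R(x''-x)\,\mu_1(\mathrm dx')\mu_1(\mathrm dx'')+CB_R(x).
\]
This last inequality therefore holds in both cases. For every $x'$ we have
\[
\int\frac{\chi^R(x'-x)}{a_2(x)}\,\mu_2(\mathrm dx)\le4 .
\]
Indeed, $[x'-2R,x'+2R]$ splits into four intervals $I'$ of length $R$, and $a_2\ge\mu_2(I')$ on each $I'$. Integrating against $\mu_2$ over a period, we conclude that
\[
\mathcal X\le8\,\cW_{4R}(v_1)+C\bigl(\cW_{3R}(v_2)+\ell(\ell/R)^N\bigr).\qedhere
\]
\end{proof}

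\subsection{Proofs of Theorem \ref{thm:ms} and Corollary \ref{cor:defect}}

\begin{proof}[Proof of Theorem \ref{thm:ms}]
Take $\delta=\eps/3$, $L=m^{\delta-1}$ and $N\ge\max\{4,1/\delta\}$. Then
\[
\ell(\ell/L)^N\le m^{-2},\qquad L^2\log m\le Cm^{-2+\eps}.
\]

\smallskip
{\bf Part (i).} Let $w=z+h(z)$. By \eqref{pointwise2}, Lemma \ref{lem:stab} applies at each time to $v_1=y(t)$ and $v_2=w(t)$. Integrate in time, and apply Lemma \ref{lem:entropy} at scale $12L$ to both $y$ and $w$.

\smallskip
{\bf Part (ii).} Suppose that $v_1,v_2\in\cV$ have the same low modes. Then $k_\ell*\mu_{v_1}=k_\ell*\mu_{v_2}\ge1$, and their primitives of mean zero have the same convolution with $\rho_\ell$. Thus \eqref{smooth} implies \eqref{hyp}, and
\begin{equation}\label{same}
\|v_1-v_2\|^2\le C\bigl(\cW_{12L}(v_1)+\cW_{12L}(v_2)+m^{-2}\bigr).
\end{equation}
Let $\vartheta(s)=s^2\chi^{12L}(s)$, and put
\[
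I_i=\int_\T(\vartheta*\mu_{v_i})\dd\mu_{v_i}=2\pi\sum_n|\widehat{\mu_{v_i}}(n)|^2\int_\R\vartheta(s)e^{-ins}\dd s .
\]
The terms with $|n|\le m$ are the same for $i=1$ and $i=2$. The others are $O(L^3(L|n|)^{-j})$ for every $j$. Hence $|I_1-I_2|\le Cm^{-4}$, and the Cauchy--Schwarz inequality gives
\[
\cW_{12L}(v_2)^2\le CI_2\le C\bigl(L\,\cW_{24L}(v_1)+m^{-4}\bigr).
\]
We apply this to $v_1=y(t)$ and $v_2=y_\fc(t)+h(y_\fc(t))$. The latter belongs to $\cV$ because $\kappa(y_\fc)\le2Me^{\lambda T}$. By \eqref{same} and Lemma \ref{lem:entropy},
\[
\int_0^T\|y_\fs-h(y_\fc)\|^2\dd t\le C(L^2\log m+\nu)+CL^{1/2}(L^2\log m+\nu)^{1/2}.
\]
This proves (ii) when $\nu m\le1$. When $\nu m>1$, (ii) follows from \eqref{basic}.

\smallskip
{\bf Part (iii).} For $v\in\cV$, define
\[
\varpi(v)=m^{-2}+\int_\T\int_\R|x-x'|\,\chi^{12L}(x-x')\,\mu_v(\mathrm dx')\mu_v(\mathrm dx).
\]
This function is continuous on $\cV$, and $\cW_{12L}\le\varpi-m^{-2}\le\cW_{24L}$. If $\kappa(\xi)>K$, set $h^\sharp(\xi)=h^0(\xi)$. If $\kappa(\xi)\le K$, let $\xi+h^\sharp(\xi)$ be the minimizer over $\cS_K(\xi)$ of
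\begin{equation}\label{center}
v\longmapsto\max_{v'\in\cS_K(\xi)}\frac{\|v-v'\|^2}{\varpi(v')} .
\end{equation}
The minimizer exists and is unique, because \eqref{center} is continuous and strictly convex, and $\cS_K(\xi)$ is compact and convex. By uniqueness, it is odd when $\xi$ is odd.

We check continuity. The set-valued map $\cS_K$ has compact graph over $\{\kappa\le K\}$, and it equals $\{\xi+h^0(\xi)\}$ where $\kappa=K$. Hence $h^\sharp$ is continuous at those points. Now let $\kappa(\xi)<K$, $\xi_j\to\xi$ and $v\in\cS_K(\xi)$. Choose $\tau_j\downarrow0$ so slowly that $\zeta_j:=\xi+(\xi_j-\xi)/\tau_j\to\xi$. For large $j$,
\[
(1-\tau_j)v+\tau_j\bigl(\zeta_j+h^0(\zeta_j)\bigr)\in\cS_K(\xi_j),
\]
and these functions converge to $v$. Thus $\cS_K$ is continuous at $\xi$ in the Hausdorff distance, and so the unique minimizer of \eqref{center} is continuous there too. Therefore $h^\sharp$ is $K$-realizable.

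If $v$ minimizes $\varpi$ over $\cS_K(\xi)$, then \eqref{same} gives $\|v-v'\|^2\le C\varpi(v')$ for all $v'\in\cS_K(\xi)$. The minimum of \eqref{center} is therefore at most $C$. Since $y(t)\in\cS_K(y_\fc(t))$ by \eqref{oleinik}, we obtain
\[
\|y_\fs-h^\sharp(y_\fc)\|^2\le C\varpi(y)\le C\bigl(\cW_{24L}(y)+m^{-2}\bigr).
\]
Lemma \ref{lem:entropy} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:defect}]
Since $\int y^2y_x=\int y_\fc^2\,\partial_xy_\fc=0$, the energy balance of the high modes is
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|y_\fs\|^2+\nu\|\partial_xy_\fs\|^2=\lambda\|y_\fs\|^2+\int_\T y_\fs P_\fs f-\frac12\int_\T y_\fs\,(y+y_\fc)\,\partial_xy_\fc .
\]
By \eqref{basic}, $\|y_\fs\|^2\le C/m$ and $\|\partial_xy_\fc\|^2\le Cm$. Also $\|P_\fs f\|\le C\omega/m$. The Fourier partial sums of a function of mean zero are bounded by a constant times its total variation, so $\|y_\fc\|_\infty\le C$. Integrating in time and adding $\nu\int_0^T\|\partial_xy_\fc\|^2$, we get
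\[
\cE\le C\bigl(m^{-1}+\nu m\bigr)+C\Bigl(m\int_0^T\|y_\fs\|^2\dd t\Bigr)^{1/2}.
\]
If $c$ is small, the first term on the right is at most $\cE/2$, and the lower bound follows. The bounds on $Q$ then follow from Theorem \ref{thm:ms}.
\end{proof}

\section{Sharpness of the Rates, and the Role of the Time Average}\label{sec:sharp}

We now show that the rates for the state cannot be improved, and that Theorem \ref{thm:ms} has no counterpart at a fixed time. Both examples are odd, so they apply to the Dirichlet problem as well.

\begin{prop}\label{prop:sharp}
Let $f=0$. There are $c>0$ and $t_0\in(0,T]$, depending only on $T,M,\lambda$, such that the following holds for every $m\ge2$.
\begin{itemize}
\item[(i)] If $\nu\le m^{-2}$, there is a datum satisfying \eqref{H} whose solution has $y_\fc\equiv0$ and, for $0\le t\le t_0$,
\[
\|y(t)\|_{\mathrm{Lip}'}\ge cm^{-2},\qquad\|y(t)\|_{L^1}\ge cm^{-1},\qquad\|y(t)\|^2\ge cm^{-2}.
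\]
\item[(ii)] For every continuous $h:\cH^\fc\to\cH^\fs$, realizable or not, there is a smooth datum satisfying \eqref{H} such that, for all sufficiently small $\nu$,
\[
\|y_\fs(T)-h(y_\fc(T))\|^2\ge cm^{-1}.
\]
\end{itemize}
\end{prop}

The solution in (i) has the same low modes as the zero solution. Hence no model that sees the initial datum only through $P_\fc y_0$ can improve any of the orders in \eqref{rates} uniformly in $\nu$. Likewise, no parameterization can raise the exponent $2$ in Theorem \ref{thm:ms}(i) or (iii). We do not claim that Theorem \ref{thm:ms}(ii) or the optimality gap in Corollary \ref{cor:control} is sharp.

By \eqref{basic}, the order in (ii) is already achieved by $h=0$. Thus a $\nu$-independent manifold that must be accurate at every time, as an AIM must, cannot improve on the order of plain truncation. A finite-horizon PM gains almost a full power of $m$ in the squared error.

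\begin{proof}
(i) Let $V$ solve \eqref{PDE} with viscosity $4m^2\nu\le4$, no forcing, and $V(0)=M\sin x$. Then
\[
y(t,x)=\frac1{2m}V(t,2mx)
\]
solves \eqref{PDE} with viscosity $\nu$ and satisfies \eqref{H}. Its frequencies are nonzero multiples of $2m$, so $y_\fc\equiv0$. Since $|V|\le Me^{\lambda T}$, the equation shows that $\int_\T V\sin x\dd x$ has a bounded time derivative. This integral therefore stays above $\pi M/2$ on some interval $[0,t_0]$. There $\int_\T y\sin(2mx)\dd x\ge c/m$, which implies the three bounds.

(ii) Let $\mathcal F_m\ge0$ be the Fej\'er kernel of degree $m$, normalized to have mean one, and let $a=\min\{M/2,1/(2T)\}$. Define $v_\pm\in\cH$ by
\[
\partial_xv_\pm=a\bigl(1-\mathcal F_m(x)(1\pm\cos3mx)\bigr)\le a .
\]
The frequencies of $v_+-v_-$ satisfy $2m\le|n|\le4m$, and $\|\mathcal F_m\|^2\ge cm$. Hence
\[
P_\fc v_+=P_\fc v_-,\qquad\|v_+-v_-\|^2\ge c/m .
\]
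For one of these two functions, say $v$, we therefore have $\|P_\fs v-h(P_\fc v)\|^2\ge c/(4m)$.

Let $\tau(s)=\int_0^se^{-\lambda s'}\dd s'$ for $0\le s\le T$. Since $1-\tau(s)v_x\ge\frac12$, the formula
\[
y^0\bigl(T-s,\ x-\tau(s)v(x)\bigr)=e^{-\lambda s}v(x)
\]
defines a smooth odd solution of \eqref{PDE} with $\nu=0$ and $f=0$. It satisfies $y^0(T)=v$ and $y^0_x\le2a\le M$. Let $y$ be the viscous solution with datum $y^0(0)$. Since $y^0$ is smooth, the energy estimate for $y-y^0$ shows that $y(T)\to v$ in $\cH$ as $\nu\to0$. The continuity of $h$ gives the conclusion, after decreasing $c$.
\end{proof}

\appendix
\section{Global Existence and Oleinik's Inequality for the Reduced System}\label{app}

In this appendix we prove Proposition \ref{prop:exist}. The right side of \eqref{ODE} is the sum of a continuous function of $z$ and an integrable function of $t$, so local solutions exist. If the data are odd and $h$ preserves oddness, they can be constructed in the odd subspace. The sublevel sets of $\kappa$ are compact, so it is enough to bound $\kappa(t):=\kappa(z(t))$ along an arbitrary solution.

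The function $\kappa(t)$ is absolutely continuous. Fix a time $t$ at which it is differentiable, \eqref{ODE} holds, and $\kappa(t)\ge K$. Let $\phi=|q|^2$, where $q$ is a maximizer in \eqref{kappa} for $\xi=z(t)$. The function $s\mapsto\kappa(s)-\int_\T z_x(s)\phi$ has a minimum at $s=t$, and therefore
\[
\kappa'(t)=\int_\T z_{xt}\,\phi\dd x .
\]

Since $\kappa\ge K$, the function $w=z+h(z)$ equals $z+h^0(z)$ at this time. Thus $w_x=\kappa-\mu$, where $\mu$ is a nonnegative measure with finitely many atoms. The polynomial $\phi$ has degree at most $m$, so
\[
\int_\T\phi\dd\mu=\kappa-\int_\T z_x\phi\dd x=0 .
\]
As $\phi\ge0$, it follows that $\phi=\phi'=0$ and $\phi''\ge0$ on the support of $\mu$.

The viscous term contributes to $\kappa'$ the amount
\[
\nu\int_\T\phi''z_x\dd x=-\nu\int_\T\phi''\dd\mu\le0 .
\]
Since $\frac12(w^2)_x=\kappa w-\widetilde w\mu$, the nonlinear term contributes
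\[
\kappa\int_\T\phi'w\dd x-\int_\T\phi'\,\widetilde w\dd\mu=-\kappa\int_\T\phi\,z_x\dd x=-\kappa^2 .
\]
We have thus obtained the same Riccati inequality that governs the maximal slope of the PDE solution:
\[
\kappa'\le-\kappa^2+\lambda\kappa+\omega\qquad\text{a.e. on }\{\kappa\ge K\}.
\]
Consequently $\bar\kappa=\max\{K,\kappa\}$ satisfies $\bar\kappa'\le\lambda\bar\kappa+\omega$ almost everywhere. By Lemma \ref{lem:cara} and \eqref{H}, $\kappa(0)\le M$. Gronwall's inequality gives $\bar\kappa\le(K+2M)e^{\lambda T}$. Every solution therefore extends to $[0,T]$, and the slope bound follows from Definition \ref{def:real}.\qed

\end{document}
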